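# The sample complexity of exact statistical query learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The SQ model and its simulation from samples

The statistical query (SQ) model of Kearns [14] describes algorithms that see their data only through averages. A query of tolerance $\tau$ is usually read as standing for about $1/\tau^2$ samples. We ask how many samples a whole adaptive SQ algorithm stands for.

**SQ model** Let $\mathcal D$ be a finite class of distributions on a finite alphabet $\mathcal Z$, and let $D\in\mathcal D$ be unknown. An SQ algorithm adaptively sends queries $\phi:\mathcal Z\to[-1,1]$ to an oracle $\mathcal O^{adv,\tau}$. The oracle may reply with any number within $\tau$ of $D[\phi]:=\mathbb E_{z\sim D}[\phi(z)]$. The algorithm *exactly learns* $\mathcal D$ if it identifies $D$ however the oracle chooses its replies. Learning a function $F:\mathcal X\to\mathcal Y$ under a known input distribution $P_X$ is the case in which $D$ is the law of $(X,F(X))$.

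**Simulation from samples** Boix-Adserà [4] studies exact learning in this model, in the worst case and under a prior. Section 1.1 of [4] asserts that an exact learner making $q$ queries can be replaced by a learner that fails with probability $\delta$ and uses

$$n=O\big(\log(q/\delta)/\tau^2\big)\tag{1}$$

samples. The justification is to answer every query by its mean on one common sample and to apply Hoeffding's inequality.

This argument is valid only for nonadaptive queries. Dwork et al. [6] observed that $O(n)$ adaptive queries can make an empirical mean inaccurate. An exact learner is free to run such an attack on the known marginal $P_X$ and to give up if an answer is inaccurate, since this never happens with a true oracle.

The field of adaptive data analysis supplies correct simulations, but at a much higher price. Bassily et al. [3], improving on [6], obtain

$$n=\tilde O\Big(\min\Big\{\frac{\sqrt q}{\tau^2},\ \frac{\sqrt{\log|\mathcal Z|}\,\log q}{\tau^3}\Big\}\Big).\tag{2}$$

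Recent work addresses the dependence on $\tau$ (see [5, 11, 16]). The factor $\min\{\sqrt q,\sqrt{\log|\mathcal Z|}\}$ is unavoidable for a mechanism that must answer an unknown analyst [12, 20]. Elder [7] proposed an average-case version in which the mechanism and the analyst share a prior, and showed that a large family of mechanisms still needs $q^{\Omega(1)}$ samples. Nissim, Stemmer and Tsfadia [18] proved a lower bound in a similar model for efficient mechanisms, under a cryptographic assumption.

One can also ignore the queries and run pairwise tests between the members of $\mathcal D$. This takes $O(\log|\mathcal D|/\tau^2)$ samples, and $\log|\mathcal D|$ can be of order $q$. As far as we know, every previous bound for general exact learners is polynomial in one of $q$, $\log|\mathcal Z|$ and $\log|\mathcal D|$.

### 1.2 Exact learning from few samples

We show that, for exact learning, (1) is nevertheless almost correct. Throughout, $\tau\le 1/2$ and

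$$Q:=q\lceil\log_2(2/\tau)\rceil,\qquad N:=2+\ln|\mathcal D|.$$

1. **Adaptive queries vs. nonadaptive queries** If a randomized algorithm exactly learns $\mathcal D$ with $q$ adaptive queries to $\mathcal O^{adv,\tau}$, then $\mathcal D$ can be learned from

   $$n=O\Big(\frac{\log Q\cdot\log(N/\delta)}{\tau^2}\Big)$$

   samples (Theorem 2.3). For constant $\tau$ and $\delta$, this exceeds (1) only by a factor of order $\log\log|\mathcal D|$. Moreover $N=O(Q)$, so $O(\tau^{-2}\log^2Q)$ samples always suffice for constant error, whatever the sizes of $\mathcal Z$ and $\mathcal D$. The dependence on $q$ is exponentially better than that of the domain-independent bound in (2). The theorem also holds for the VSTAT oracle.

2. **Average-case vs. worst-case** The same holds, up to the dependence on $\delta$, when $q$ is the expected number of queries of a zero-error algorithm under a prior. This is the average-case SQ complexity of [4]. Our proof of the worst-case theorem itself goes through the average case: it treats each successive posterior as a new average-case SQ problem.

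3. **Sample lower bounds vs. query lower bounds** If $\mathcal D$ cannot be identified from fewer than $n^*$ samples, then every exact SQ learner has $Q\ge\exp(\Omega(\tau^2n^*/\log N))$. From the domain-independent bound in (2), one can only deduce that $q$ is at least roughly quadratic in $n^*$.

4. **Large label alphabets vs. small ones** If $P_X$ is known and $|\mathcal Y|=O(1)$, then (1) holds exactly as stated, even with noisy labels. It cannot be improved in general.

These results concern sample complexity only. Our learners know the class $\mathcal D$ and need not be computationally efficient. We make no claim about arbitrary testing or search problems. The noise must be adversarial: Section 4 shows that the main theorem is false for Gaussian noise.

### 1.3 Overview

We do not try to answer the algorithm's queries from data. Instead we use the fact that *every* valid oracle leads the algorithm to the same $D$, so we may design whichever oracle suits the analysis. Given a prior, we construct an oracle whose transcript loses a constant fraction of its entropy when one small batch of samples is revealed. The transcript determines $D$, so the batch removes a constant fraction of the entropy of $D$. We then design a new oracle for the posterior and repeat with a fresh batch. After $O(\log N)$ batches almost no entropy is left.

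Answering near the median of the remaining hypotheses is the idea behind the median mechanism [19], and rounding answers in a prior-dependent way was considered by Elder [7]. Repeated constant-factor progress from fresh randomness is familiar from proofs of the spread lemma [2, 17].

Section 2 proves the main theorem and its consequences. Section 3 proves (1) for classes of bounded density, together with a matching lower bound. Section 4 applies the results to gradient descent.

## 2 Sample complexity of exact learning

### 2.1 Definition

It costs nothing to allow queries that are slightly more general than expectations.

**Definition 2.1** (Estimable statistic)**.** *A function $\theta:\mathcal D\to[-1,1]$ is estimable if for every $m\ge1$ there is an estimator $\hat\theta:\mathcal Z^m\to\mathbb R$ such that, for all $D\in\mathcal D$ and $x\ge0$,*

$$\mathbb P_{B\sim D^m}[\hat\theta(B)\ge\theta(D)+x]\le e^{-mx^2/2},\qquad \mathbb P_{B\sim D^m}[\hat\theta(B)\le\theta(D)-x]\le e^{-mx^2/2}.$$

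By Hoeffding's inequality, $\theta(D)=D[\phi]$ is estimable for every $\phi:\mathcal Z\to[-1,1]$.

**Definition 2.2** (Exact learning and list learning)**.** *A valid oracle for $D$ is any strategy, possibly depending on the previous interaction, that answers each query $\theta$ with a number within $\tau$ of $\theta(D)$.*

*A randomized algorithm $M$-list-learns $\mathcal D$ with $q$ queries of tolerance $\tau$ if it queries at most $q$ estimable statistics, outputs a set of at most $M$ hypotheses, and has the following guarantee. For every $D\in\mathcal D$ and every valid oracle for $D$, the set contains $D$ with probability at least $2/3$. When $M=1$, we say that the algorithm exactly learns $\mathcal D$.*

**Theorem 2.3** (Exact SQ learning implies learning from few samples)**.** *Suppose that $\mathcal D$ can be exactly learned with $q$ queries of tolerance $\tau$, and let $\delta\in(0,1/2)$. Then there is a randomized learner that, for every $D\in\mathcal D$, outputs $D$ with probability at least $1-\delta$ when given*

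$$n=O\big(\tau^{-2}\log Q\cdot\log(N/\delta)\big)$$

*i.i.d. samples from $D$. Furthermore $N\le Q+3$, so $n=O(\tau^{-2}\log Q\cdot\log(Q/\delta))$.*

We deduce this from an average-case statement, which also covers algorithms that only narrow $D$ down to a list. Entropies are measured in nats. We write $H(D)$ for the entropy of the random hypothesis $D\sim P_D$.

**Theorem 2.4** (Average-case form)**.** *Suppose that $\mathcal D$ can be $M$-list-learned with $q$ queries of tolerance $\tau$, and let $\epsilon\in(0,1/2)$. There is an*

$$n=O\big(\tau^{-2}\log(QN/\epsilon)\cdot\log(N/\epsilon)\big)$$

*such that for every prior $P_D$ on $\mathcal D$, if $D\sim P_D$ and $z_1,\dots,z_n$ are i.i.d. from $D$, then*

$$H(D\mid z_1,\dots,z_n)\le\ln(2M-1)+\epsilon.$$

Let $h$ denote the binary entropy function and $\mathrm{kl}$ the binary relative entropy. We will use the bounds

$$h(t)\le t\,(1+\ln(1/t))\le2\sqrt t.\tag{3}$$

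### 2.2 Reduction to comparisons

Put $\rho=\tau/2$. A *comparison* is a pair $(\theta,c)$ with $\theta$ estimable and $c\in\mathbb R$. A valid answer to it is a bit, which must be $1$ if $\theta(D)>c+\rho$ and must be $0$ if $\theta(D)\le c-\rho$. In particular, $1(\theta(D)>r)$ is a valid answer for every threshold $r\in[c-\rho,c+\rho]$.

**Lemma 2.5.** *Suppose that $\mathcal D$ can be $M$-list-learned with $q$ queries of tolerance $\tau$. Then:*

*(a) $|\mathcal D|\le\frac32M\,2^Q$.*

*(b) For every $\eta\in(0,1/2)$ there is an algorithm that makes at most $K=Q\lceil18\ln(1/\eta)\rceil$ comparisons and outputs at most $2M-1$ hypotheses. For every $D\in\mathcal D$ and every valid strategy for answering the comparisons, the output contains $D$ with probability at least $1-\eta$.*

*Proof.* Answer each query $\theta$ by bisection. Start from $[u,v]=[-1,1]$ and compare $\theta$ with the midpoint. Keep the upper half if the answer is $1$ and the lower half otherwise. This preserves the invariant $\theta(D)\in[u-\rho,v+\rho]$. After $k=\lceil\log_2(2/\tau)\rceil$ steps, the midpoint is within $2^{-k}+\rho\le\tau$ of $\theta(D)$. So the learner can be run with $Q$ comparisons.

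(a) Answer every comparison by $1(\theta(D)>c)$. For fixed coins there are at most $2^Q$ transcripts, so the learner succeeds on at most $M2^Q$ members of $\mathcal D$. Averaging over the coins gives $\frac23|\mathcal D|\le M2^Q$.

(b) Run the learner $R=\lceil18\ln(1/\eta)\rceil$ times with fresh coins. Output the hypotheses that occur in more than $R/2$ of the lists, of which there are fewer than $2M$. Conditionally on the earlier runs, each run succeeds with probability at least $2/3$. The number of successes therefore stochastically dominates $\mathrm{Bin}(R,2/3)$, and $D$ is missed with probability at most $e^{-R/18}\le\eta$. □

### 2.3 Choosing a threshold

A comparison leaves the oracle a window of thresholds to choose from. A poor choice produces an answer that is uncertain but that a small sample cannot predict. This happens, for example, if the prior on $\theta$ is tightly concentrated around the threshold. The next lemma says that every window contains a good choice.

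**Lemma 2.6** (Threshold lemma)**.** *Let $\beta\in(0,1/2)$, $c\in\mathbb R$ and $m\ge500\ln(1/\beta)/\rho^2$. Let $\theta$ be a real random variable taking finitely many values. Let $Y$ be a real random variable such that, for all $x\ge0$,*

$$\mathbb P[Y\ge\theta+x\mid\theta]\le e^{-mx^2/2},\qquad\mathbb P[Y\le\theta-x\mid\theta]\le e^{-mx^2/2}.$$

*Then there is an $r\in[c-\rho,c+\rho]$, determined by $c,m,\beta$ and the law of $\theta$, such that the bit $a=1(\theta>r)$ satisfies*

$$H(a\mid Y)\le\tfrac56H(a)+h(\beta).$$

*Proof.* Suppose first that $\mathbb P[\theta>c]\le1/2$. For $j\ge0$ let $p_j=2^{-2^j}$, so that $p_0=1/2$ and $p_{j+1}=p_j^2$. Let $J\ge1$ be the least index with $p_J\le\beta$. By minimality, $2^{J-1}\ln2<\ln(1/\beta)$. For $0\le j<J$ define

$$x_j=\sqrt{2\ln(16/p_j)/m},\qquad r_0=c,\qquad r_{j+1}=r_j+2x_j.$$

Since $\ln(16/p_j)\le5\cdot2^j\ln2$, the steps are bounded by a geometric sequence, and

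$$r_J-c\le\frac{2\sqrt{10}}{1-2^{-1/2}}\sqrt{\frac{2^{J-1}\ln2}{m}}\le22\sqrt{\frac{\ln(1/\beta)}{m}}\le\rho.$$

So all of the $r_j$ lie in the window.

Let $t_j=\mathbb P[\theta>r_j]$, and note that $t_0\le p_0$. If $t_J\le p_J$, take $r=r_J$. Then $H(a)\le h(\beta)$ and we are done. Otherwise there is a $j<J$ with

$$t_j\le p_j\qquad\text{and}\qquad t_{j+1}>p_j^2.$$

Take $r=r_{j+1}$, and write $t=t_{j+1}$ and $\ell=\ln(1/p_j)\ge\ln2$. By (3),

$$H(a)=h(t)\le t(1+2\ell)\le4t\ell.\tag{4}$$

Now consider the event $\mathcal E=\{Y\ge r_j+x_j\}$. If $a=1$ and $\mathcal E$ fails, then $Y\le\theta-x_j$. If $\theta\le r_j$ and $\mathcal E$ holds, then $Y\ge\theta+x_j$. Because $e^{-mx_j^2/2}=p_j/16$, we get

$$\alpha:=\mathbb P[\mathcal E\mid a=1]\ge\frac{31}{32},\qquad\mathbb P[\mathcal E]\le t_j+\frac{p_j}{16}\le\frac{17}{16}p_j.$$

It follows that

$$\mathrm{kl}(\alpha\,\|\,\mathbb P[\mathcal E])\ge\alpha\ln\frac1{\mathbb P[\mathcal E]}-h(\alpha)\ge\frac{31}{32}\Big(\ell-\ln\frac{17}{16}\Big)-h\Big(\frac1{32}\Big)\ge\frac{31}{32}\ell-\frac15\ge\frac23\ell.$$

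The information $I(a;1_{\mathcal E})$ is a sum of two nonnegative terms, one for each value of $a$. Keeping the term for $a=1$ and using (4),

$$I(a;Y)\ge I(a;1_{\mathcal E})\ge t\cdot\mathrm{kl}(\alpha\,\|\,\mathbb P[\mathcal E])\ge\tfrac23t\ell\ge\tfrac16H(a),$$

as required.

If instead $\mathbb P[\theta>c]>1/2$, the same argument applies to $1-a$, with $r_{j+1}=r_j-2x_j$, $t_j=\mathbb P[\theta\le r_j]$ and $\mathcal E=\{Y\le r_j-x_j\}$. □

### 2.4 One batch removes a constant fraction of the entropy

**Lemma 2.7.** *Suppose that $\mathcal D$ can be $M$-list-learned with $q$ queries of tolerance $\tau$. Let $\eta,K$ be as in Lemma 2.5 and let $\beta,m$ be as in Lemma 2.6. Put*

$$H_*=\ln(2M-1)+h(\eta)+\eta\ln|\mathcal D|+6K\,h(\beta).$$

*For every prior $P_D$ on $\mathcal D$, if $D\sim P_D$ and $B\sim D^m$, then*

$$H(D\mid B)-H_*\le\tfrac56\big(H(D)-H_*\big).$$

*Proof.* Run the algorithm of Lemma 2.5(b), with coins $\omega$ independent of $(D,B)$, against the following oracle. The oracle maintains a set $V$ that contains $D$, initially the support of $P_D$. On a comparison $(\theta,c)$ it does three things:

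1. It takes the threshold $r$ that Lemma 2.6 assigns to the law of $\theta$ under $P_D[\,\cdot\mid V]$.
2. It answers $a=1(\theta(D)>r)$.
3. It deletes from $V$ every $D'$ with $1(\theta(D')>r)\ne a$.

This oracle is valid, since $r$ lies in the window. It never looks at $B$ or at the algorithm's future coins. Let $\pi=(a_1,\dots,a_K)$ be its answers, padded with zeros if the algorithm stops early. Then $\pi$ is a function of $(D,\omega)$.

*The transcript carries most of the entropy of $D$.* The pair $(\pi,\omega)$ determines a list of size at most $2M-1$ that contains $D$ with probability at least $1-\eta$. By Fano's inequality for lists,

$$H(\pi\mid\omega)=H(D)-H(D\mid\pi,\omega)\ge H(D)-\ln(2M-1)-h(\eta)-\eta\ln|\mathcal D|.\tag{5}$$

*The batch predicts a sixth of the transcript.* Condition on $\omega$ and on $a_{<i}=(a_1,\dots,a_{i-1})$. This fixes the current set $V$ and the $i$-th comparison $(\theta,c)$. The set $V$ consists exactly of the hypotheses in the support of $P_D$ that produce $a_{<i}$ under the coins $\omega$. So the conditional law of $D$ is $P_D[\,\cdot\mid V]$. Given $D$, the batch still has law $D^m$. Lemma 2.6 therefore applies with $Y=\hat\theta(B)$. Since $Y$ is a function of $B$, averaging over the conditioning gives

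$$H(a_i\mid a_{<i},\omega,B)\le\tfrac56H(a_i\mid a_{<i},\omega)+h(\beta).$$

Padded positions contribute zero to both entropies. Summing over $i$ with the chain rule,

$$I(\pi;B\mid\omega)\ge\tfrac16H(\pi\mid\omega)-K\,h(\beta).\tag{6}$$

Finally, $\omega$ is independent of $(D,B)$ and $\pi$ is a function of $(D,\omega)$. Hence, by (5) and (6),

$$H(D)-H(D\mid B)=I(D;B\mid\omega)\ge I(\pi;B\mid\omega)\ge\tfrac16\big(H(D)-H_*\big).$$

□

Notice that neither the oracle nor the transcript appears in the conclusion of Lemma 2.7. This is why the lemma can be iterated, even though the oracle for a later batch depends on all of the earlier batches.

*Proof of Theorem 2.4.* Choose

$$\eta=\frac{\epsilon^2}{144N},\qquad\beta=\Big(\frac{\epsilon}{36K}\Big)^2,\qquad m=\Big\lceil\frac{500\ln(1/\beta)}{\rho^2}\Big\rceil,\qquad T=\Big\lceil6\ln\frac{3N}{\epsilon}\Big\rceil.$$

By (3), $h(\eta)+\eta\ln|\mathcal D|\le\epsilon/3$ and $6K\,h(\beta)\le\epsilon/3$. So $H_*\le\ln(2M-1)+2\epsilon/3$.

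Split $n=mT$ samples into batches $B_1,\dots,B_T$ of size $m$. Given $B_1,\dots,B_j$, the hypothesis $D$ is distributed according to its posterior, and $B_{j+1}$ has law $D^m$ given $D$. Apply Lemma 2.7 to this posterior and average over $B_1,\dots,B_j$. With $H_j=H(D\mid B_1,\dots,B_j)$, this gives

$$H_{j+1}-H_*\le\tfrac56(H_j-H_*).$$

Therefore

$$H_T\le H_*+e^{-T/6}\ln|\mathcal D|\le\ln(2M-1)+\epsilon.$$

Since $K=O(Q\log(N/\epsilon))$, we have $m=O(\tau^{-2}\log(QN/\epsilon))$, which gives the stated bound on $n$. □

*Proof of Theorem 2.3.* Lemma 2.5(a) gives $N\le Q+3$. Apply Theorem 2.4 with $M=1$ and $\epsilon=1/(4N)$. It uses $n_0=O(\tau^{-2}\log Q\cdot\log N)$ samples.

Fix a prior, and let $p_{\max}$ be the largest posterior probability after these samples. The maximum a posteriori learner errs with probability

$$\mathbb E[1-p_{\max}]\le\mathbb E[\ln(1/p_{\max})]\le H(D\mid z_1,\dots,z_{n_0})\le\epsilon.$$

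This holds for every prior, and there are finitely many maps $\mathcal Z^{n_0}\to\mathcal D$. By the minimax theorem, some randomized learner has error at most $\epsilon$ on every $D\in\mathcal D$.

Run this learner $k=\lceil2\ln(1/\delta)/\ln N\rceil$ times independently, and output the most frequent answer. This fails only if at least $k/2$ runs fail, which has probability at most $2^k\epsilon^{k/2}=N^{-k/2}\le\delta$. The total number of samples is $kn_0=O(\tau^{-2}\log Q\cdot\log(N/\delta))$. □

### 2.5 Consequences

We first treat the average-case complexity of [4]. For a zero-error algorithm, let $\mathrm{cost}(D)$ be the supremum, over valid oracles for $D$, of its expected number of queries.

**Corollary 2.8** (Average-case SQ complexity)**.** *Suppose that a zero-error exact learner of tolerance $\tau$ has $\mathbb E_{D\sim P_D}[\mathrm{cost}(D)]\le q$, where $q\ge1$. Let $\delta\in(0,1/2)$. Then the maximum a posteriori learner identifies $D\sim P_D$ with probability at least $1-\delta$ from*

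$$O\big(\tau^{-2}\log(Q/\delta)\cdot\log(\min\{N,Q\}/\delta)\big)$$

*samples.*

*Proof.* By Markov's inequality, $\mathcal D'=\{D:\mathrm{cost}(D)\le2q/\delta\}$ has prior mass at least $1-\delta/2$. By Markov's inequality again, the algorithm stopped after $\lceil6q/\delta\rceil$ queries exactly learns $\mathcal D'$. Apply Theorem 2.3 to $\mathcal D'$ with error $\delta/2$. The resulting learner has average error at most $\delta$, and the maximum a posteriori learner does at least as well. □

The oracle $\mathrm{VSTAT}(k)$ of Feldman et al. [10] is meant to model $k$ samples. On a query $\phi:\mathcal Z\to[0,1]$ with $p=D[\phi]$, it answers with error at most $\max\{1/k,\sqrt{p(1-p)/k}\}$. We can justify this interpretation for adaptive exact learners. The change of variables below is a variant of one in [9].

**Corollary 2.9** (VSTAT)**.** *If $\mathcal D$ can be exactly learned with $q$ queries to $\mathrm{VSTAT}(k)$, then it can be learned with error $\delta\in(0,1/2)$ from $O(k\log Q\cdot\log(N/\delta))$ samples. Here $Q=q\lceil\log_2(6\sqrt k)\rceil$, and $N\le Q+3$.*

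*Proof.* Write $p=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$, and let $\theta(D)=\alpha-\pi/4$. Estimate $\theta$ by substituting the empirical mean of $\phi$ for $p$. By [13, Theorem 1], the empirical mean of $m$ samples lies at or beyond a value $p'$, on either side of $p$, with probability at most $e^{-m\,\mathrm{kl}(p'\|p)}$. Let $p'=\sin^2\alpha'$ with $\alpha'\in[0,\pi/2]$, and let $x=|\alpha'-\alpha|$. Then

$$\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2+(\sqrt{1-p'}-\sqrt{1-p})^2=4\sin^2(x/2)\ge x^2/2.$$

So $\theta$ is estimable.

Now take $\tau=1/(3\sqrt k)$. For any real $\alpha'$ with $|\alpha'-\alpha|\le\tau$,

$$|\sin^2\alpha'-p|=|\sin(\alpha'+\alpha)\sin(\alpha'-\alpha)|\le2\tau\sqrt{p(1-p)}+\tau^2\le\max\{1/k,\sqrt{p(1-p)/k}\}.$$

Thus one query to $\theta$ with tolerance $\tau$ simulates the VSTAT query, and Theorem 2.3 applies. □

Let $n^*(\mathcal D)$ be the least number of samples from which some learner identifies every $D\in\mathcal D$ with probability at least $2/3$. Rearranging Theorem 2.3 gives the following.

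**Corollary 2.10** (High sample complexity implies high SQ complexity)**.** *There is a universal constant $c>0$ such that every exact learner for $\mathcal D$ with $q$ queries of tolerance $\tau$ satisfies*

$$\ln Q\ge c\cdot\max\Big\{\frac{\tau^2\,n^*(\mathcal D)}{\ln N},\ \tau\sqrt{n^*(\mathcal D)}\Big\}.$$

This also yields lower bounds for approximate estimation. Suppose that an SQ algorithm estimates a parameter of $D$ to within distance $\Delta$ in some metric. Then it exactly learns every finite subclass whose parameters are pairwise more than $2\Delta$ apart. So whenever a sample lower bound is proved by exhibiting a packing that is hard to identify, as in Fano's method, Corollary 2.10 applies to that packing.

## 3 The sharp bound for classes of bounded density

### 3.1 Upper bound

In this section all queries are ordinary expectations. Say that $\mathcal D$ has *density at most $\kappa$* if there is a probability distribution $\mu$ with $D(z)\le\kappa\mu(z)$ for all $D\in\mathcal D$ and $z\in\mathcal Z$. A class of labeled distributions with a common marginal $P_X$ has density at most $|\mathcal Y|$.

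For such classes the factor $\log N$ can be traded for a factor $\kappa$. The proof combines an update rule like that of Feldman [8] with local counting in the style of Le Cam [15].

**Theorem 3.1.** *Suppose that $\mathcal D$ has density at most $\kappa$ and can be exactly learned with $q$ queries to $\mathcal O^{adv,\tau}$. If*

$$n\ge16\max\{\kappa\ln(2q),\ \ln(6/\delta)\}/\tau^2,$$

*then for every $D\in\mathcal D$, maximum likelihood on $n$ samples returns $D$ with probability at least $1-\delta$.*

*Proof.* Fix $D$. For $D'\in\mathcal D$, let $f_{D'}=D'/\mu$ and $d(D')=\sum_z(\sqrt{D'(z)}-\sqrt{D(z)})^2$. Norms and inner products are taken in $L^2(\mu)$. Since $(\sqrt{D'}+\sqrt D)^2\le4\kappa\mu$,

$$\|f_{D'}-f_D\|^2\le4\kappa\,d(D').$$

*Distinct hypotheses are separated.* Suppose that $D'\neq D$ and $d(D')\le\tau^2/4$. By Cauchy-Schwarz, $\sum_z|D'(z)-D(z)|\le2\sqrt{d(D')}\le\tau$. The oracle that answers $D[\phi]$ is then valid for both $D$ and $D'$. This is impossible, since the algorithm would have to output each of them with probability $2/3$. Hence $d(D')>\tau^2/4$ for all $D'\ne D$.

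*Few hypotheses are close to $D$.* Let $d(D')\le r$, and consider the following valid oracle for $D'$. It maintains a function $g$, initially $f_D$. On a query $\phi$, as long as $|\langle f_{D'}-g,\phi\rangle|>\tau$, it updates

$$g\leftarrow g+\tau\operatorname{sgn}(\langle f_{D'}-g,\phi\rangle)\,\phi.$$

It then answers $\langle g,\phi\rangle$.

Each update decreases $\|f_{D'}-g\|^2$ by more than $\tau^2$. So there are at most $u=\lfloor4\kappa r/\tau^2\rfloor$ updates in the whole run. Given the coins, the run is determined by the query index and the sign of each update, and there are at most $\sum_{i\le u}(2q)^i\le2(2q)^u$ such records. For fixed coins, the algorithm therefore succeeds on at most $2(2q)^u$ of these $D'$. Averaging over the coins,

$$|\{D':d(D')\le r\}|\le3e^{\lambda r},\qquad\text{where }\lambda=4\kappa\ln(2q)/\tau^2.$$

*Union bound.* Apply Markov's inequality to the square root of the likelihood ratio. This shows that $D'$ has likelihood at least that of $D$ with probability at most $(1-d(D')/2)^n\le e^{-nd(D')/2}$. Since $n\ge4\lambda$,

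$$\sum_{D'\ne D}e^{-nd(D')/2}\le\int_{\tau^2/4}^\infty\frac n2e^{-nr/2}\cdot3e^{\lambda r}\,dr\le6e^{-n\tau^2/16}\le\delta.$$

□

### 3.2 The bound is tight

**Proposition 3.2.** *Let $\tau\le1/4$, $q\ge\tau^{-3}$ and $\delta\le1/8$. There is a class of density at most $2$ that can be exactly learned with $q$ queries to $\mathcal O^{adv,\tau}$, but that needs $\Omega(\log(q/\delta)/\tau^2)$ samples to be learned with error $\delta$.*

*Proof.* It suffices to give one class needing $\Omega(\log q/\tau^2)$ samples and one needing $\Omega(\log(1/\delta)/\tau^2)$ samples.

Let $k$ be the largest odd integer strictly less than $1/(8\tau^2)$, so that $k\ge1/(24\tau^2)$. Let $X$ be uniform on $\{-1,1\}^q$, and let $F$ be the majority of an unknown set of $k$ coordinates. The correlation $\mathbb E[X_iF(X)]$ is $0$ outside this set. Inside it, the correlation is

$$2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}>2\tau.$$

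So $q$ queries identify $F$. On the other hand, $n$ inputs have only $2^n$ labelings, so a uniformly random $F$ is identified with probability at most $2^n/\binom qk$. Hence $n\ge k\log_2(q/k)-1$. This is $\Omega(\log q/\tau^2)$ because $q/k\ge8q^{1/3}$.

For the second class, take the two distributions on $\{-1,1\}$ with means $\pm2\tau$. One query distinguishes them. Their relative entropy is $\mathrm{KL}=O(\tau^2)$, and every test on $n$ samples errs on one of them with probability at least $\frac14e^{-n\,\mathrm{KL}}$ [21, Theorem 2.2]. Hence $n=\Omega(\log(1/\delta)/\tau^2)$. □

For constant $\delta$ and in this range of parameters, Theorem 2.3 is therefore optimal up to its factor $\log N$.

## 4 Applications to neural networks

Consider the gradient descent model of Abbe and Sandon [1], in the adversarial-noise form discussed in [4]. A network with $|E|$ weights is trained for $S$ steps on a function $F$ from a finite class $\mathcal F$:

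$$W^{(t)}=W^{(t-1)}-\gamma\,\mathbb E_{X\sim P_X}\Big[\big[\nabla L(W^{(t-1)}(X),F(X))\big]_A\Big]+Z^{(t)},\qquad t=1,\dots,S.$$

Here $[\cdot]_A$ clips each coordinate of each example's gradient to $[-A,A]$. Each coordinate of $Z^{(t)}$ is chosen adversarially in $[-s\gamma A,s\gamma A]$, where $s\le1/2$. We identify functions that agree $P_X$-almost everywhere.

Say that the network exactly learns $\mathcal F$ if a fixed decoding rule recovers $F$ from $W^{(S)}$ with probability at least $2/3$ over the initialization, for every $F$ and every noise strategy. Let $n^*$ be the number of labeled examples needed to identify $F\in\mathcal F$ with probability $2/3$.

**Adversarial-noise exact learning** Each coordinate of each step can be computed from one statistical query of tolerance $s$. A network that exactly learns $\mathcal F$ is thus an exact SQ learner with $q=|E|S$. For every label alphabet, Corollary 2.10 gives

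$$|E|S\ \ge\ \frac1{\lceil\log_2(2/s)\rceil}\exp\Big(\frac{c\,s^2n^*}{\ln(2+\ln|\mathcal F|)}\Big).\tag{7}$$

For binary labels and $|E|S\ge3$, Theorem 3.1 gives $n^*\le32\ln(2|E|S)/s^2+1$, that is,

$$|E|S\ \ge\ \tfrac12\exp\big(s^2(n^*-1)/32\big).\tag{8}$$

These bounds hold for every architecture and loss. They need no reference distribution and no estimate of the cross-predictability. For instance, parities on $d$ bits have $n^*\ge d-1$ by counting, so (8) recovers the exponential lower bound for constant $s$. When $s$ and the cross-predictability are both very small, the bounds of [1, 4] can be stronger.

**Statistical noise** The oracle $\mathcal O^{stat,\sigma}$ of [4] adds independent $\mathcal N(0,\sigma^2)$ noise to each expectation. Theorem 2.3 has no analogue for it. Let $\sigma\le1/2$, and take the two distributions on $\{-1,1\}$ with means $\pm\sigma/\sqrt q$. Repeat the query $\phi(z)=z$ a total of $q$ times. The sign of the average answer identifies the distribution with probability greater than $2/3$. Yet the two distributions have relative entropy $O(\sigma^2/q)$, so by Pinsker's inequality $\Omega(q/\sigma^2)$ samples are needed. Thus the sample complexity of an exact learner can be linear in $q$ under statistical noise, while it is polylogarithmic in $q$ under adversarial noise.

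**Can the bound be improved?** We do not know whether the factor $\log N$ in Theorem 2.3, and hence the denominator in the exponent of (7), is necessary. It is the number of times that our proof redesigns the oracle. By Theorem 3.1, any class that requires it must have unbounded density.
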